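# Linear Programming with Two Variables per Inequality in Poly-Log Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of $m$ weak linear inequalities in $n$ variables, with at most two variables in each inequality. Lueker, Megiddo and Ramachandran showed that its feasibility can be decided in $O((\log m+\log^2 n)\log^2 n)$ time by $mn^{O(\log n)}$ processors of a concurrent-read-exclusive-write PRAM with unit-cost arithmetic. We give a short proof, based on Fourier–Motzkin elimination and Helly's theorem, which needs no analysis of paths or cycles and no composition of polygons. It yields the slightly better time bound $O((\log m+\log^2 n)\log n)$. Within the same bounds one can compute a solution and optimize a linear function with at most two nonzero coefficients. If a number takes unit space, these problems can therefore be solved sequentially in $O((\log m+\log^2 n)^2\log n)$ space. We also recover the poly-log space bound for rational input, and the membership in NC of the feasibility problem for systems of bounded tree-width.

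## 1. Introduction

Linear programming is P-complete [8, 11], so one expects poly-log parallel time only in special cases. A much studied case is that of systems with at most two variables per inequality. Their feasibility was characterized by Nelson [16] and Shostak [17], and polynomial sequential algorithms were given in [3, 14, 10]. Lueker, Megiddo and Ramachandran [13] parallelized Nelson's algorithm, obtaining poly-log time with quasi-polynomially many processors. The purpose of this paper is to simplify the proof of their result.

The model is that of [13]. The machine is a CREW PRAM, and the coefficients come from an ordered field. A number occupies unit space, and an arithmetic operation or comparison takes unit time. A *system* is a finite list of weak linear inequalities, each containing at most two variables with nonzero coefficients.

**Theorem 1.1.** *For a system with $m\ge1$ inequalities and $n\ge2$ variables, each of the following problems can be solved in $O((\log m+\log^2 n)\log n)$ time with $mn^{O(\log n)}$ processors, and also sequentially in $O((\log m+\log^2 n)^2\log n)$ space.*

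(i) **Deciding feasibility.** *Determine whether the system has a solution.*

(ii) **Solving inequalities.** *If it does, compute a solution and the projection of the solution set onto each axis.*

(iii) **Optimization.** *If it does, find a solution minimizing a given linear function with at most two nonzero coefficients, or report that the function is unbounded below.*

The proof in [13] rests on Shostak's loop theorem [17] and a lemma of Aspvall and Shiloach [3]. It composes convex polygons by a case analysis, and it treats (iii) by parametric search [15]. We replace all of this by two observations.

First, to eliminate a variable $y$, it is enough to combine inequalities that are tightest at a common value of $y$. This keeps the system small (Section 3). Second, an infeasible system in $k$ variables has an infeasible subsystem of at most $k+1$ inequalities. That subsystem is so sparse that a fifth of the variables can be eliminated from it simultaneously. This keeps the number of rounds small (Section 4).

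Several ingredients come from earlier work. The plan of adding resultants for $O(\log n)$ rounds is Nelson's [16]. (We know that report through the account in [13], and have not compared our argument with its own correctness proof.) Representing a system by its planar projections is the basis of the work of Simon, King and Howe [18]. The division of an axis at the breakpoints of envelopes is taken from Hochbaum and Naor [10]. They search for the one relevant interval, whereas we keep all of them. Shrinking a sparse graph by independent sets is a familiar device; see, for example, [12]. The two constructions in Section 5 are those of [13]. No result of [13], and no other theorem about two-variable systems, is assumed.

## 2. Preliminaries

For a system $S$ and a set $U$ of variables, let $S[U]$ consist of the inequalities all of whose variables lie in $U$. Thus $S[\emptyset]$ consists of the inequalities of the form $0\le c$. Let $S_y$ consist of the inequalities containing $y$.

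We need two classical facts. We include their usual proofs, due respectively to Radon (see [7]) and to Caro and Wei (see [2]).

**Theorem 2.1 (Helly).** *If finitely many linear inequalities in $k$ variables have no common solution, then some $k+1$ or fewer of them have none.*

*Proof:* Take a minimal infeasible subset, and let $p_i$ satisfy all its members but the $i$th. If there are more than $k+1$ members, then $\sum\lambda_ip_i=0$ and $\sum\lambda_i=0$ for some $\lambda\ne0$. Hence some point is a convex combination of the $p_i$ with $\lambda_i>0$, and also of those with $\lambda_i<0$. Each $p_i$ is absent from one of these combinations, so the point satisfies every member, a contradiction. ∎

**Theorem 2.2 (Turán).** *A graph with $k$ vertices and at most $2k$ edges has an independent set of at least $k/5$ vertices.*

*Proof:* Order the vertices at random and keep those that precede all their neighbors. The expected number kept is $\sum_v1/(1+\deg v)$. By convexity this is at least $k/5$, since the average degree is at most 4. ∎

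We also use three standard parallel routines, each taking $O(\log N)$ time with $O(N)$ processors on $N$ items. They are prefix sums (or minima), sorting [6], and planar convex hulls [1, 4]. By point–line duality, the last of these lists, from left to right, the pieces of a *lower envelope* $t\mapsto\min_{i\le N}(a_it+b_i)$. Such an envelope has at most $N-1$ breakpoints.

## 3. Operations on inequalities

Fix a variable $y$. After multiplication by a positive number, each inequality of $S_y$ has the form
$$\ell\le ay+b,\qquad a\ne0,$$
where $\ell$ is $0$, or is $x$ or $-x$ for some other variable $x$. It is a *lower bound* on $y$ if $a>0$, and an *upper bound* if $a<0$. The *resultant* of a lower bound $\ell\le ay+b$ and an upper bound $\ell'\le a'y+b'$ is their positive combination
$$|a'|\,\ell+a\,\ell'\;\le\;|a'|\,b+a\,b'.$$
It contains at most two variables, and does not contain $y$. It holds wherever both bounds hold, and it fails wherever both fail.

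Divide $S_y$ into *classes* according to $\ell$ and the sign of $a$. A member of a class is *tightest at $t$* if it minimizes $at+b$ over the class. Each class has a lower envelope, and the breakpoints of all these envelopes cut the $y$-axis into closed intervals. For each interval, select from each class one member that is tightest throughout the interval. Then form the resultant of every selected lower bound with every selected upper bound.

Let $R_y(S)$ be the list of these resultants, over all intervals. It is empty if $S_y$ is empty, and otherwise there are at most $|S_y|$ intervals. So if $y$ shares inequalities with $d$ other variables, then
$$|R_y(S)|\le(2d+1)^2\,|S_y|.\tag{1}$$

**Proposition 3.1.** *Let $y\notin U$, and let $p$ be an assignment to $U$ that satisfies $R_y(S)[U]$. Then some value of $y$, together with $p$, satisfies $S_y[U\cup\{y\}]$.*

*Proof:* Substituting $p$ turns $S_y[U\cup\{y\}]$ into numerical bounds on $y$. If no value meets them all, then some lower bound exceeds some upper bound, and a number $t$ strictly between the two violates both.

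Take an interval containing $t$, and replace each of these two inequalities by the member of its class selected for that interval. The left sides do not change, and the right sides at $y=t$ do not increase. So both selected inequalities fail at $(p,t)$. Their resultant belongs to $R_y(S)[U]$ and fails at $p$, a contradiction. ∎

One *round* replaces $S$ by $S'=S\cup\bigcup_yR_y(S)$. This does not change the set of solutions.

**Proposition 3.2.** *If $|S|=N$, then $|S'|\le9n^2N$, and $S'$ can be computed in $O(\log(nN))$ time with $O(n^2N)$ processors.*

*Proof:* The size bound follows from (1), since $2d+1<2n$ and $\sum_y|S_y|\le2N$.

To compute $S'$, make a copy of each inequality for each of its variables, and sort the copies by variable and class. Compute the envelopes. For each variable, sort the breakpoints and discard repetitions. This gives at most $2N$ intervals in all. Assign a processor to each interval and each pair $(\ell,\ell')$. It finds the selected lower and upper bounds with these left sides by binary search and, if both exist, writes their resultant. Finally, pack the output using prefix sums. ∎

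## 4. Deciding feasibility

The algorithm simply repeats the round.

> **procedure** Close($S$);
> **begin**
> &emsp;**for** $i\leftarrow1$ **to** $\lfloor\log_{5/4}n\rfloor+1$ **do**
> &emsp;&emsp;$S\leftarrow S\cup\bigcup_yR_y(S)$;
> **end**;

Let $S^0=S,S^1,\dots,S^r=S^*$ be the successive systems.

**Theorem 4.1.** *For every set $U$ of variables, an assignment $p$ to $U$ extends to a solution of $S$ if and only if it satisfies $S^*[U]$.*

*Proof:* Every solution of $S$ satisfies $S^*$, which gives one direction. For the other, suppose that $p$ does not extend. Call a set $V$ of variables outside $U$ an *obstacle* in $S^i$ if no extension of $p$ satisfies $S^i[U\cup V]$. The set of all variables outside $U$ is an obstacle in $S^0$.

We claim that if $S^i$ has an obstacle $V$ of size $k$, then $S^{i+1}$ has one of size at most $4k/5$. Since $(4/5)^rn<1$, it will follow that the empty set is an obstacle in $S^*$, which says that $p$ violates $S^*[U]$.

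The claim is clear for $k=0$, because $S^i\subseteq S^{i+1}$. Let $k\ge1$. Substitute $p$ and apply Theorem 2.1. This gives a subsystem $T\subseteq S^i[U\cup V]$ of at most $k+1\le2k$ inequalities that no extension of $p$ satisfies. Join two variables of $V$ if they occur together in an inequality of $T$. By Theorem 2.2, this graph has an independent set $I$ of size at least $k/5$. We show that $W=V\setminus I$ is an obstacle in $S^{i+1}$.

If it is not, then some extension $q$ of $p$ to $U\cup W$ satisfies $S^{i+1}[U\cup W]$. In particular, $q$ satisfies the inequalities of $T$ that contain no variable of $I$. For each $y\in I$, Proposition 3.1 provides a value of $y$ which, together with $q$, satisfies $S^i_y[U\cup W\cup\{y\}]$. No inequality of $T$ contains two variables of $I$, so $q$ and these values satisfy all of $T$. This contradicts the choice of $T$. ∎

The subsystem $T$ and the set $I$ occur only in the analysis. The algorithm need not find them, since it forms resultants at every variable.

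Taking $U=\emptyset$, we see that *$S$ is infeasible exactly when $S^*$ contains an inequality $0\le c$ with $c<0$.* By Proposition 3.2, each $S^i$ has at most
$$m(9n^2)^r=mn^{O(\log n)}$$
inequalities. Each of the $r=O(\log n)$ rounds therefore takes $O(\log m+\log^2n)$ time with $mn^{O(\log n)}$ processors, as does the final check. This proves the parallel bounds for problem (i).

The space bound, here and in the next two sections, comes from the usual simulation (cf. [9]). Consider a computation of $\tau$ steps using $P$ processors and memory cells. The state of a processor or cell at a given step can be recomputed recursively from states at the preceding step, trying the processors in turn to see which one writes to a cell. The recursion has depth $O(\tau)$, and each level stores $O(1)$ numbers and $O(\log P)$ bits. The space used is thus
$$O(\tau\log P)=O((\log m+\log^2n)^2\log n).$$

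For rational input, note that each new coefficient comes from those of the preceding round by $O(1)$ arithmetic operations. Binary lengths therefore grow by a constant factor per round, and by a factor $n^{O(1)}$ in all. Since rational arithmetic is in NC, the same simulation, carried out on bits, takes poly-log space on a Turing machine.

## 5. Computing a feasible solution

Let $S$ be feasible. By Theorem 4.1 with $U=\{x\}$, the values taken by $x$ on solutions form a closed interval, which we call the *range* of $x$. Its endpoints $x_{\rm low}$ and $x_{\rm high}$, possibly infinite, are the largest lower bound and the smallest upper bound in $S^*[\{x\}]$. So all the ranges can be computed within the bounds of Section 4. The next statement is from [13]; the proof below is shorter.

**Proposition 5.1.** *If all the ranges are bounded, then their midpoints form a solution.*

*Proof:* Write an inequality of $S$ as $u+v\le c$, where $u$ and $v$ are multiples, possibly zero, of single variables. A solution maximizing $u$ shows that $u_{\rm high}+v_{\rm low}\le c$. Likewise $u_{\rm low}+v_{\rm high}\le c$. The average of these two inequalities is the required one. ∎

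For the general case, follow [13] in adding a variable $\xi$ and the inequalities $-\xi\le x\le\xi$ for every $x$. The enlarged system is feasible, and $\xi_{\rm low}$ is finite because $\xi\ge0$. Compute $\xi_{\rm low}$, and add to the original system the bounds $-\xi_{\rm low}\le x\le\xi_{\rm low}$. The result is feasible and has bounded ranges, so Proposition 5.1 gives a solution. This takes two calls of Close, each with $m+2n$ inequalities and at most $n+1$ variables, and settles problem (ii).

## 6. Optimization problems

Let $S$ be feasible and let the objective be $z=c_1x_1+c_2x_2$. A zero objective is covered by Section 5, so assume $c_1\ne0$.

By Theorem 4.1, $S^*[\{x_1,x_2\}]$ describes exactly the projection of the solution set onto the $(x_1,x_2)$-plane. Substitute $x_1=(z-c_2x_2)/c_1$ in it. This gives a system of at most $N=mn^{O(\log n)}$ inequalities in just two variables, $z$ and $x_2$. On that system Close performs a constant number of rounds, so it finds the range of $z$ in $O(\log N)$ time with $O(N)$ processors.

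If $z_{\rm low}=-\infty$, the objective is unbounded. Otherwise, add $c_1x_1+c_2x_2\le z_{\rm low}$ to $S$ and compute a solution as in Section 5. That solution is optimal. This settles problem (iii) and completes the proof of Theorem 1.1. ∎

## 7. Bounded tree-width

Proposition 3.1 also yields the tree-width result of [13]. The *constraints graph* joins two variables if they share an inequality. A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that every edge lies in a bag and the bags containing any one vertex form a nonempty subtree. A graph has *tree-width* at most $k$ if it has such a decomposition with bags of size at most $k+1$. For fixed $k$ and such a graph, a rooted decomposition of depth $O(\log n)$ with bags of size at most $3k+3$ can be computed in NC [5].

**Proposition 7.1.** *For fixed $k$, the feasibility problem for rational systems whose constraints graph has tree-width at most $k$ is in NC.*

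*Proof:* Take the rooted decomposition just described, and call the highest bag containing $y$ the *home* of $y$. Process the levels from the deepest to the root. At all bags of a level in parallel, eliminate one by one the variables whose home is that bag. Here eliminating $y$ means replacing $S_y$ by $R_y(S)$. By Proposition 3.1, this does not affect feasibility.

Throughout, the variables of each inequality lie in a common bag. Indeed, let $x$ share an inequality, and hence a bag, with $y$ when $y$ is eliminated. Both homes lie on the path from that bag to the root, and the home of $x$ is no deeper than that of $y$. So $x$ belongs to the home of $y$, which therefore contains the variables of all the new resultants.

It also follows that variables eliminated simultaneously share no inequality, and that $d\le3k+2$ in (1). Each of the $O(\log n)$ parallel steps thus multiplies the number of inequalities and the lengths of the coefficients by at most a constant. Both remain polynomial, and each step is performed as in Proposition 3.2. At the end only inequalities $0\le c$ remain to be checked. ∎

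## 8. Directions for further work

We have not tried to optimize the constant in the exponent of the processor bound. The argument also does not answer the question, raised in [13], of whether feasibility with two variables per inequality is in NC. The proof of Theorem 4.1 needs at most $n+1$ inequalities from each round, while the algorithm may keep quasi-polynomially many. A way to identify, in NC, a polynomial number of candidates that suffice in each round would answer that question.
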